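# Random polytopes with log-concave constraints: their typical number of vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polytope is selected uniformly from the regions into which $m$ random hyperplanes divide $\mathbb R^n$. Its expected number of vertices is known to increase with $m$ to $2^n$. We determine the typical number when $m\ge 2n$ and the coefficient vectors of the constraints are independent with a common, otherwise arbitrary, log-concave density. For large $n$, with probability at least $1-\varepsilon$, the logarithm of the number of vertices is within constant factors of
$$\left(\frac{n^2m}{m-2n+\sqrt n}\right)^{1/3}.$$
The constants depend on $\varepsilon$ alone. This quantity decreases from order $n^{5/6}$ at $m=2n$ to order $n^{2/3}$ for all $m\ge 3n$. The same law holds for the Euclidean random polytopes of May and Smith.

*Key words:* Random Polytopes, Linear Programming, Hyperplane Arrangements, Log-Concave Distributions, Vertex Enumeration.

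## 1. Introduction

This paper asks how many vertices a random feasible region usually has. May and Smith [19] computed the mean for a region chosen uniformly from those cut out by $m$ hyperplanes in $\mathbb R^n$. It does not depend on the distribution of the hyperplanes, and it increases with $m$ to $2^n$. All the mean face numbers tend to those of a hypercube.

There are two reasons to look beyond the mean. First, an algorithm is run on a realized polytope, and a mean of size $2^n$ may come from regions that are almost never generated. Second, test problems are produced from many distributions, often with no symmetry. A description of the typical region should therefore hold for a broad class of generators.

We give such a description for independent constraints with a common log-concave density. The class includes Gaussian rows with arbitrary mean and nonsingular covariance, independent coefficients uniform on $[0,1]$, and rows uniform in any convex body. For $m\ge 2n$ put
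$$\delta=\frac{m}{m-2n+\sqrt n},\qquad k=(n^2\delta)^{1/3}.\tag{1}$$
We prove that the number of vertices lies between $e^{ck}$ and $e^{Ck}$ with probability at least $1-\varepsilon$ for large $n$, where $c$ and $C$ depend only on $\varepsilon$. The typical number is thus subexponential. On the logarithmic scale it falls as constraints are added, while the mean rises.

Section 2 defines the class and collects the estimates needed for its constraints. Section 3 generates a region from a set of binding constraints and studies the cone they define. Section 4 discusses earlier work and proves the upper and lower bounds. Section 5 treats Euclidean random polytopes.

## 2. A class of random polytopes

As in [19], a polytope may be unbounded. Hyperplanes $a_i\cdot x=b_i$, $i=1,\dots,m$, in general position divide $\mathbb R^n$ into
$$N(m,n)=\sum_{j=0}^n\binom mj$$
regions. We write $f_j(P)$ for the number of $j$-dimensional faces of $P$.

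**Assumptions on the generating distribution**

(a) The rows $\xi_i=(a_i,-b_i)$ are independent and have a common log-concave density on $\mathbb R^{n+1}$.

(b) Given the rows, $P$ is selected uniformly from the $N(m,n)$ closed regions.

Assumption (b) is equivalent to choosing the inequality directions by fair coins and conditioning on feasibility [19].

A region with sign vector $\sigma$ is a section of the cone
$$K=\{x\in\mathbb R^{n+1}:\sigma_i\,\xi_i\cdot x\ge0\text{ for all }i\}.$$
Each vertex gives an extreme ray of $K$ with the same binding constraints. Linear changes of coordinates preserve the combinatorics of these cones. We may therefore suppose that $\mathbb E\,\xi\xi^T=I$. The mean $\mu=\mathbb E\xi$ then satisfies $|\mu|\le1$, but need not vanish.

Let $\Pi_E$ denote orthogonal projection onto $E$, and $\mathbb B$ the unit ball. The Gaussian width of $T$ is $w(T)=\mathbb E\sup_{x\in T}g\cdot x$, with $g$ standard Gaussian. A vector is *isotropic* if it has mean zero and identity covariance. We use the following known results, in which the constants are absolute.

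**(F1)** An isotropic log-concave density in dimension one or two is at most $Ce^{-c|x|}$, and is at least $c$ on a fixed ball about the origin (see [18]). By concavity of its logarithm, it is uniformly Lipschitz on a smaller ball.

**(F2)** For isotropic log-concave $X\in\mathbb R^j$, we have $\Pr(|X|>C\sqrt j)\le e^{-\sqrt j}$. Also $\Pr(|X|\le t\sqrt j)\le t^{c\sqrt j}$ for $0<t\le c$ [20, 21].

**(F3)** A sum of independent copies of an isotropic log-concave vector in $\mathbb R^d$ can be coupled with a Gaussian vector of the same covariance at expected distance at most $C\sqrt{d\log d}$. This combines the bound $W_2^2\le d(C_P-1)/M$ for a normalized sum of $M$ terms [2] with the bound $C_P\le C\log d$ on the Poincaré constant [16].

**(F4)** If $h$ is 1-Lipschitz and $D$ has Gaussian measure $\gamma(D)$, then
$$\mathbb E[h(g)\mid g\in D]\le\mathbb Eh(g)+\sqrt{2\log(1/\gamma(D))}.$$
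This is a form of Gaussian concentration.

**Lemma 1.** *Let $\xi\in\mathbb R^d$ have a log-concave density, with mean $\mu$ and $\mathbb E\,\xi\xi^T=I$. The following hold with absolute constants.*

*(a) If $\dim E=j$, then $\Pr(|\Pi_E\xi|>C\sqrt j)\le e^{-\sqrt j}$. If also $j\ge j_0$, then $\mathbb E|\Pi_E\xi|^{-p}\le(C/\sqrt j)^p$ for $1\le p\le\max(2,c\sqrt j)$.*

*(b) If $E$ is the orthogonal complement of $d-j$ independent copies of $\xi$, then $\mathbb E|\Pi_E\mu|^2\le C(j/d)^c$.*

*(c) Let $v$ be a unit vector with $|\mu\cdot v|\le c_0$. The density of $\xi\cdot v$ is at most $C$, and is at least $c$ on $[-c_0,c_0]$. Conditional on $\xi\cdot v=0$, or on $|\xi\cdot v|\le\tau$, the $p$th absolute moment of $\xi\cdot y$ is at most $C_p$ for every unit vector $y$. For unit $y\perp v$ and $\tau\le c_0$,*
$$\Pr\big(|\xi\cdot v|\le\tau,\ \operatorname{sign}(\xi\cdot v)\,\xi\cdot y\le-c\big)\ge c\tau .\tag{2}$$

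*(d) Let $v$ be as in (c), and let $0\in T\subset\mathbb B$. Let $\psi(\xi,\cdot)$ be 1-Lipschitz and vanish at $0$. For at most $m$ independent copies of $\xi$, put*
$$\Psi(x)=\sum_i\mathbf 1\{|\xi_i\cdot v|\le\tau\}\,\psi(\xi_i,\xi_i\cdot x).$$
*Then*
$$\mathbb E\sup_T|\Psi-\mathbb E\Psi|\le C\sqrt{m\tau}\,(w(T)+1)+C\sqrt{d\log d}.$$

**Proof.** (a) The covariance of $\xi$ is at most $I$ and $|\mu|\le1$, so the first claim follows from (F2). For the second, apply (F2) to the projection onto $E\cap\mu^\perp$, which is isotropic.

(b) Replacing an $i$-dimensional subspace $E$ by $E\cap\xi^\perp$ multiplies $|\Pi_E\mu|^2$ by $1-(\xi\cdot y)^2/|\Pi_E\xi|^2$, where $y$ is the direction of $\Pi_E\mu$. Log-concavity gives $\mathbb E|\xi\cdot y|\ge c$. By Cauchy–Schwarz, the expected multiplier is at most $1-c^2/i$. Multiply over $j<i\le d$.

(c) Let $y\perp v$, and let $X$ be the standardization of $\xi\cdot v$. Write
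$$\xi\cdot y=\alpha+\beta X+sZ,$$
with $(X,Z)$ isotropic and $s>0$. Then $\alpha^2+\beta^2+s^2=1$ and $|\beta|\le2c_0$. The density and moment bounds follow from (F1).

The density of $(X,Z)$ is bounded below on a fixed square $[-c_1,c_1]^2$. Choose $c_0$ small compared with $c_1$. Suppose $\alpha\ge0$. If $-\tau\le\xi\cdot v<0$ and $c_1/2\le Z\le c_1$, then $\xi\cdot y\ge c_1/8$. This proves (2). The case $\alpha<0$ is symmetric.

(d) Symmetrization and contraction [17] bound the left side by $C\,\mathbb E\sup_T|\sum\epsilon_i\,\xi_i\cdot x|$. Here the $\epsilon_i$ are random signs and the sum runs over the rows in the slab $|\xi\cdot v|\le\tau$.

Condition on the number $M$ of these rows. They are independent and log-concave, with second moment matrix at most $CI$. Their mean contributes at most $C\sqrt M$. By Jensen's inequality, the centered part may be replaced by $\sum(\xi_i-\xi_i')$, with independent copies $\xi_i'$. By (F3), after a linear change of variables, this contributes at most $C\sqrt M\,w(T)+C\sqrt{d\log d}$. Finally, $\mathbb EM\le Cm\tau$. ∎

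From now on, $c$ and $C$ may depend on a prescribed $\varepsilon>0$, and $n$ is large in terms of $\varepsilon$. We use a bounded number of exceptional events, each of probability $O(\varepsilon)$. Replacing $\varepsilon$ by a fixed fraction of itself gives the stated results. Note that $1\le\delta\le2\sqrt n$, so $n^{2/3}\le k\le2n^{5/6}$.

## 3. Generation of a region from its binding constraints

May and Smith select a region by selecting a vertex and an objective. We use a version of this idea with a generic flag of subspaces, a classical device for counting regions [10].

Let $g_1,\dots,g_{n+2}$ be independent standard Gaussian vectors in $\mathbb R^{n+1}$. For a set $Q$ of $n-\ell$ constraints, define a cone $K_Q$ as follows.

**Procedure for generating $K_Q$**

1. Let $v$ be the unit vector orthogonal to the rows in $Q$ and to $g_1,\dots,g_\ell$, with $g_{\ell+1}\cdot v>0$.
2. Expand $g_{\ell+2}$ in the basis formed by the rows in $Q$ and $g_1,\dots,g_{\ell+1}$. For $j\in Q$, let $\sigma_j$ be the sign of the coefficient of $\xi_j$.
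3. For $i\notin Q$, put $\sigma_i=\operatorname{sign}(\xi_i\cdot v)$.

Every cone $K$ of the arrangement equals $\pm K_Q$ for some $Q$. To see this, take the largest $\ell$ for which $K\cap g_1^\perp\cap\dots\cap g_\ell^\perp\ne\{0\}$. After replacing $K$ by $-K$ if necessary, this cone has a nonempty bounded section at $g_{\ell+1}\cdot x=1$. Let $Q$ consist of the constraints binding at the minimum of $g_{\ell+2}$ on that section. Linear programming duality gives the signs in Step 2.

Consequently, for a property unchanged by $K\mapsto-K$, the failure probability for the cone of $P$ is at most twice that for $K_Q$. Here $Q$ is uniform among the $N(m,n)$ sets of size at most $n$, and is independent of the rows.

**Lemma 2.** *If $m\ge2n$, then $\ell=n-|Q|$ satisfies $\Pr(\ell=j)\le(10/\delta)e^{-j/\delta}$.*

**Proof.** Put $D=m-2n$. The ratio of the probabilities of $j+1$ and $j$ is $1-(D+2j+1)/(m-n+j+1)$. The denominator lies between $m/2$ and $m$. Hence
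$$1-\frac{2(jD+j^2)}m\le\frac{\Pr(\ell=j)}{\Pr(\ell=0)}\le e^{-(jD+j^2)/m}\le e^{1/8-j/\delta}.$$
The left side is at least $1/2$ for $j\le\delta/4$. Thus $\Pr(\ell=0)\le8/\delta$. ∎

We may therefore fix $Q$ with $\ell\le C\delta$. This gives
$$n\sqrt{(\ell+2)/k}\le Ck.\tag{3}$$

Let $R$ be the span of the rows in $Q$. Let $(e_j)_{j\in Q}$ be the basis of $R$ dual to those rows. In Step 2, the coefficients of $g_1,\dots,g_{\ell+1}$ depend only on projections onto $R^\perp$. It follows that
$$\sigma_j=\operatorname{sign}(e_j\cdot g),\qquad j\in Q,$$
where, given the rows, $g$ is a standard Gaussian vector in $R$.

For $S\subset Q$, define
$$E_S=\{x:\xi_j\cdot x=0\text{ for }j\in Q\setminus S\}=R^\perp+\operatorname{span}(e_j:j\in S).$$
This space has dimension $|S|+\ell+1$ and is independent of the rows in $S$. Since $e_j\cdot\xi_j=1$,
$$\operatorname{dist}(e_j,E_{S\setminus j})=1/|\Pi_{E_S}\xi_j|,\qquad j\in S.\tag{4}$$
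In particular, $\mathbb E|e_j|^{-2}=\ell+2$.

Write $[l]$ for the first $l$ elements of $Q$. Put
$$y_j(x)=\sigma_j\,\xi_j\cdot x,\qquad \Gamma=\{x:y_j(x)\ge0\text{ for }j\in Q\},\qquad \nu_j=\sqrt k\,|e_j\cdot g|.$$
The $y_j$ are slack variables, and the $\nu_j$ are scaled reduced costs. Finally, let $\phi(\nu)=(1+\log(1+\nu))^2$.

**Lemma 3.** *With probability at least $1-\varepsilon$, the following hold.*

*(a) $|\mu\cdot v|\le c_0/2$.*

*(b) $w(\Gamma\cap\mathbb B)\le C\sqrt k$, and $\sum_j\nu_jy_j(x)\le Ck|x|$ for all $x\in\Gamma$.*

*(c) $\sum_j[(1+\nu_j)\phi(\nu_j)]^{-1}\le Ck$, and $\max_j\nu_j\le n^4$.*

*(d) $\operatorname{dist}(e_j,E_{[l]})\le C/\sqrt l$ for all $j$ and all $\sqrt k\le l\le k$.*

*(e) For every $S$ with $|S|\le n/3$, the parallelotope spanned by $(e_j)_{j\in S}$ has volume at most $e^{C(k+|S|)}k^{-|S|/2}$.*

**Proof.** Part (a) follows from Lemma 1(b). Part (d) follows from (4), Lemma 1(a) and a union bound.

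(b) We first bound the entropy of $\sigma_Q=(\sigma_j)_{j\in Q}$ given the rows. Put $l_t=2^tj_0$ for $1\le t\le t_*$, where $k\le l_{t_*}<2k$. The spaces $E_{[l_t]}$ divide $R$ into successive orthogonal blocks, the $t$th of dimension at most $l_t$, and a remainder.

Observe the component of $g$ in block $t$ with independent Gaussian noise of standard deviation $l_t/k$ in each coordinate. Call these observations $Y$. Their mutual information with $g$ is at most
$$\sum_t\frac{l_t}2\log\Big(1+\frac{k^2}{l_t^2}\Big)\le Ck.$$
Given $Y$, the variable $e_j\cdot g$ is Gaussian with standard deviation
$$s_j\le\frac{l_1}k|e_j|+\sum_t\frac{2l_t}k\operatorname{dist}(e_j,E_{[l_t]}).$$

The conditional entropy of its sign is at most $Cs_j/|e_j|$. This is trivial when $s_j>|e_j|/2$. Otherwise the conditional mean has density at most $C/|e_j|$, and the entropy of the sign of an $N(z,s_j^2)$ variable has integral $O(s_j)$ over $z$.

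For $j\notin[l_{t_*}]$, equation (4), Lemma 1(a) and Cauchy–Schwarz give
$$\mathbb E\frac{s_j}{|e_j|}\le\frac Ck+C\sum_t\frac{l_t}k\sqrt{\frac{\ell+2}{l_t}}\le C\sqrt{\frac{\ell+2}k}.$$
The other signs contribute at most $2k\log2$. The entropy of $\sigma_Q$ is at most the mutual information above plus the sum of these conditional entropies. By (3),
$$\mathbb E\log(1/\gamma(D))\le Ck,\tag{5}$$
where $D=\operatorname{cone}(\sigma_j\xi_j:j\in Q)$ and $\gamma$ is Gaussian measure on $R$.

For every vector $z$ and every $x\in\Gamma\cap\mathbb B$, we have $-z\cdot x\le\operatorname{dist}(z,D)$. Applying (F4) to minus the distance from $D$ gives
$$w(\Gamma\cap\mathbb B)\le\sqrt{\ell+1}+\sqrt{2\log(1/\gamma(D))}.$$
Next apply (F4) to the support function of $\Gamma\cap\mathbb B$. With (5), this yields $\mathbb E\sup_{\Gamma\cap\mathbb B}g\cdot x\le C\sqrt k$. Since $\sqrt k\,g\cdot x=\sum_j\nu_jy_j(x)$, Markov's inequality proves (b).

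(c) Given the rows, $\nu_j$ has density at most $1/(\sqrt k\,|e_j|)$. The function $[(1+\nu)\phi(\nu)]^{-1}$ is integrable. By (3), the sum in (c) has expectation at most $Ck$.

The space $E_{\{j\}}$ contains a unit vector orthogonal to $\mu$. Hence (4) and Lemma 1(c) give $\Pr(|e_j|>n^2)\le Cn^{-2}$. With probability tending to one, all $|e_j|\le n^2$ and $|g|\le n$. This proves (c).

(e) List $S$ as $j_1,\dots,j_s$, and put $S_t=\{j_1,\dots,j_t\}$. By (4), the volume is
$$\prod_{t\le s}|\Pi_{E_{S_t}}\xi_{j_t}|^{-1}.$$
Bound each factor with $t\le t_0=\lfloor k/\log n\rfloor$ by $n^2$. For the others, take $p=\lceil\log n\rceil$ and integrate the rows in increasing order of $t$. By Lemma 1(a), the $p$th moment of their product is at most $\prod_{t_0<t\le s}(C/\sqrt t)^p$.

Their product therefore exceeds $e^{2s}\prod_{t_0<t\le s}(C/\sqrt t)$ with probability at most $n^{-2s}$. This permits a union bound over $S$. The claim follows from $1/s!\le e^kk^{-s}$ and $n^{t_0}\le e^k$. ∎

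## 4. Typical properties of random polytopes

Cover and Efron [3] and May and Smith [19] obtained the distribution-free mean face numbers. Their behavior in high dimensions has been studied by Donoho and Tanner [7], Hug and Schneider [12], and Godland, Kabluchko and Thäle [8]. For rotation-invariant hyperplanes in fixed dimension, Kabluchko, Temesvari and Thäle [15] identified the limiting region as the typical cell of a Poisson tessellation. Second moments for that cell are treated in [24].

Kabluchko [14] obtained a high-dimensional limit law for face counts of rotation-invariant cones whose number of generators exceeds the dimension by a constant. The Poisson cell containing the origin has also been studied in high dimensions [11]. Its mean number of facets has order $n^{3/2}$ in the isotropic case [13], an exponent reciprocal to the $2/3$ found here. These results do not determine the typical number of vertices of a uniformly selected region when $m\ge2n$.

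We begin with the upper bound.

**Theorem 1.** *For every $\varepsilon>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$, $m\ge2n$ and assumptions (a), (b) hold, then with probability at least $1-\varepsilon$:*

*(a) $f_0(P)\le e^{Ck}$;*

*(b) any two vertices of $P$ have at least $n-Ck$ binding constraints in common.*

The first two steps use methods from random hyperplane tessellations [6, 23]. The third uses Maurey's random rounding [22]. Truncating a first moment at successive scales is suggested by Derrida's generalized random energy model [4].

**Proof.** By Section 3, it suffices to treat the extreme rays of $K_Q$ with $\ell\le C\delta$. Condition on the rows in $Q$ and on $v,g$, and assume Lemma 3. The remaining rows, which we call *outer*, are still independent copies of $\xi$. Put $T=\Gamma\cap v^\perp\cap\mathbb B$. The last error term in Lemma 1(d) is $O(\sqrt{n\log n})=o(k)$.

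*Step 1: the cone is narrow.* Let $\tau=Ak/m$, and let $\psi(\xi,t)$ be the negative part of $\operatorname{sign}(\xi\cdot v)\,t$. By (2), $\mathbb E\Psi(x)\ge cAk$ for every unit $x\in T$. The expected maximal deviation is at most $C\sqrt A\,k$. With probability tending to one, there are at most $CAk$ outer rows in the slab.

Take $A$ large. Then, with probability $1-O(\varepsilon)$, each unit $x\in T$ has an outer row with
$$|\xi_i\cdot v|\le\tau,\qquad \sigma_i\,\xi_i\cdot x\le-c.$$
It follows that
$$v+x\in K_Q,\ x\perp v\quad\Longrightarrow\quad|x|\le\rho:=Ck/m.\tag{6}$$
This section is bounded and $K_Q$ is pointed, so every ray of $K_Q$ meets it.

For an extreme ray through $v+x$, let $I$ be its set of binding outer constraints. Let $J=\{j\in Q:y_j(x)>0\}$. Exactly $n$ constraints bind, so
$$|I|=|J|+\ell.\tag{7}$$

*Step 2: few outer constraints bind.* For $U=1,2,4,\dots$, let $Z_U$ be the maximum, over extreme rays, of the number of $i\in I$ with $U\rho<|\xi_i\cdot v|\le2U\rho$.

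Apply Lemma 1(d) with $\tau=2U\rho$ and $\psi(\xi,t)=(|t|-U/2)_+$. Each row counted by $Z_U$ contributes at least $U/2$ to $\Psi(x/\rho)$. Since $\psi\le t^2/U$, Lemma 1(c) gives $\mathbb E\Psi\le Ck$ on $T$. The expected maximal deviation is at most $Ck\sqrt U$. Thus $\mathbb EZ_U\le Ck/\sqrt U$.

Apply Markov's inequality to $\sum_UU^{1/3}Z_U$ and to the number of outer rows with $|\xi_i\cdot v|\le\rho$. With probability $1-O(\varepsilon)$, every extreme ray satisfies
$$|I|\le Ck,\qquad\#\{i\in I:|\xi_i\cdot v|>U\rho\}\le CkU^{-1/3}\quad(U\ge1).\tag{8}$$
Together with (7), this proves (b).

*Step 3: few constraints with large reduced cost become slack.* We claim that, with probability $1-O(\varepsilon)$, every extreme ray satisfies
$$\#\{j\in J:\nu_j>e^{2L}\}\le Ck/\sqrt L,\qquad L=1,2,\dots.\tag{9}$$
The reason is that such slack variables must be small. Rounding them to zero gives an approximate solution of an overdetermined random system.

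By (8) and Lemma 3(c), it suffices to treat $L_0\le L\le2\log n$, where $L_0$ is a large constant. Put
$$\eta=e^{-L},\qquad l=\lceil k/\sqrt L\rceil,\qquad U=L^{3/2},\qquad J_1=\{j\in Q:\nu_j\le1\}.$$
Lemma 3(c) gives $|J_1|\le Ck$. Let $e_j'$ be the component of $\sigma_je_j$ orthogonal to $E_{[l]}$, so that $|e_j'|^2\le C/l$. Let $M$ be the set of outer rows with $|\xi_i\cdot v|\le U\rho$.

With probability $1-O(\varepsilon)$, for all these $L$ and all $j$,
$$|M|\le CkU,\qquad\sum_{i\in M}(\xi_i\cdot e_j')^2\le\frac{CkU}l,\qquad
\sup_{z\in E_{[l]\cup J_1}\cap\mathbb B}\ \sum_{i\in M}|\xi_i\cdot z|\le CkUL^2.\tag{10}$$
Indeed, by Lemma 1(c) and Rosenthal's inequality, each instance of the first two bounds fails with probability smaller than any fixed power of $1/k$. The supremum has expectation at most $CkU$ by Lemma 1(d). Markov's inequality then gives failure probabilities summable in $L$.

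Fix an extreme ray and put $S_1=J\cap J_1$. For $j\notin J_1$, round $y_j(x)/(\eta\rho)$ to an adjacent integer $q_j$, independently and without bias. Let
$$\Delta=\sum_{j\in Q\setminus J_1}\big(y_j(x)-\eta\rho q_j\big)e_j'.$$
At most $Ck$ terms are nonzero. Taking expectations and using Lemma 3(b) and (10), we find one rounding for which
$$\sum_j\nu_jq_j\le\frac{Ck}\eta,\qquad|\Delta|\le C\eta\rho L^{1/4},\qquad\sum_{i\in M}|\xi_i\cdot\Delta|\le C\eta\rho kL^2.\tag{11}$$
Its support $S_2$ is contained in $J\setminus J_1$.

The point $x-\Delta$ lies in
$$2\rho\mathbb B\cap\Big(\eta\rho\sum_jq_je_j'+E_{[l]\cup S_1}\Big).$$
For every $(S_1,q)$, fix an $\eta\rho$-net of this set with at most $(5/\eta)^{\ell+1+l+|S_1|}$ points. These nets do not depend on the outer rows.

Let $\tilde x$ be the net point nearest to $x-\Delta$. By (10) and (11),
$$\sum_{i\in M}|\xi_i\cdot(x-\tilde x)|\le\eta\rho kL^4.$$
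In view of (8), at least $|I|-Ck/\sqrt L$ outer rows therefore satisfy
$$|\xi_i\cdot(v+\tilde x)|\le\eta\rho L^5.\tag{12}$$

For a fixed net point, Lemma 1(c) applies in the direction $v+\tilde x$, since $\rho\to0$. The probability that at least $r$ outer rows satisfy (12) is at most $(Ck\eta L^5)^r/r!$. Choose
$$r=|S_1|+|S_2|+\ell+1+2l.$$
Sum over the net points, the sets $S_1\subset J_1$, and the vectors $q$ with $|S_2|\le Ck$ satisfying the first bound in (11). The total probability is at most
$$L^{Ck}\eta^l\sum_q\eta^{|S_2|}e^{-\eta\sum\nu_jq_j}
\le L^{Ck}\eta^l\sum_{|S_2|\le Ck}\ \prod_{j\in S_2}\frac{e^{-\eta\nu_j/2}}{\nu_j}.$$
Here we used $\eta/(e^{\eta\nu}-1)\le e^{-\eta\nu/2}/\nu$.

By Lemma 3(c), the factors in the last product have sum at most $CkL^2$ over $j\notin J_1$. Dividing each by $L^2$ shows that the sum over $S_2$ is at most $L^{Ck}$. The total probability is thus at most
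$$L^{Ck}e^{-k\sqrt L}\le e^{-k}$$
when $L_0$ is large. Outside these events, $|I|-Ck/\sqrt L<r$. By (7),
$$|J\setminus(S_1\cup S_2)|\le Ck/\sqrt L.$$
Finally, (11) allows at most $Ck\eta$ elements of $S_2$ with $\nu_j>\eta^{-2}$. This proves (9).

Summation by parts and the convergence of $\sum L^{-3/2}$ now give
$$|J|\le Ck,\qquad\prod_{j\in J}\phi(\nu_j)\le e^{Ck}.\tag{13}$$

*Step 4: counting.* Fix $J$ satisfying (13). Put $r=|J|+\ell$, $S=J\setminus J_1$ and $s=|S|$. An extreme ray with slack set $J$ has $x$ in the $r$-dimensional set
$$F_J=\Big\{x\in E_J\cap v^\perp\cap\Gamma:\ |x|\le\rho,\ \sum_j\nu_jy_j(x)\le Ck\rho\Big\}.$$
Slice $F_J$ by the coordinates $(y_j)_{j\in S}$, which range in a simplex. Each slice lies in a ball of radius $\rho$ and dimension $r-s$. The Jacobian is at most the volume bounded in Lemma 3(e). Hence
$$\operatorname{vol}F_J\le\operatorname{vol}_{r-s}(\rho\mathbb B)\;e^{Ck}k^{-s/2}\,\frac{(Ck\rho)^s}{s!\prod_{j\in S}\nu_j}
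\le e^{Ck}\Big(\frac\rho{\sqrt k}\Big)^r\prod_{j\in S}\frac1{\nu_j}.$$

Consider $r$ specified outer rows and the solution of $\xi_i\cdot(v+x)=0$ in $E_J\cap v^\perp$. By change of variables, its density at $x$ is the product of the densities of $\xi_i\cdot(v+x)$ at zero, times the conditional expected absolute determinant of the system. Lemma 1(c) and successive orthogonalization bound the conditional second moment of that determinant by $C^rr!$. The density is therefore at most $C^r\sqrt{r!}$.

The expected number of sets of $r$ outer rows whose solution lies in $F_J$ is at most
$$\binom mrC^r\sqrt{r!}\,\operatorname{vol}F_J\le e^{Ck}\prod_{j\in J}\frac2{1+\nu_j}.$$
By (13) and Lemma 3(c), the sum over $J$ is at most
$$e^{Ck}\prod_{j\in Q}\Big(1+\frac2{(1+\nu_j)\phi(\nu_j)}\Big)\le e^{Ck}.$$
Markov's inequality proves (a). ∎

Every face of $P$ contains a vertex, and every vertex belongs to $\binom nj$ faces of dimension $j$. Theorem 1 therefore gives, simultaneously for all $j$,
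$$\binom nj\le f_j(P)\le e^{Ck}\binom nj.$$
Up to subexponential factors, these are the face numbers of a simplex. The limiting means are $2^{n-j}\binom nj$.

For the lower bound, we construct a random objective whose optimal vertex is hard to predict. It is a small Gaussian perturbation of an additional constraint normal. Exchangeability produces many small reduced costs, and the perturbation randomizes their signs.

**Lemma 4.** *For every $\varepsilon>0$ there are $\eta,c>0$ such that the following holds for large $n$. Let $a_0,\dots,a_n$ be independent with a common log-concave density on $\mathbb R^n$ and $\mathbb E\,aa^T=I$. Put $u=a_0+\eta g$, with $g$ an independent standard Gaussian vector. Let $\sigma$ be the sign vector of $u$ in the basis $a_1,\dots,a_n$, and let $\pi$ be its conditional law given that basis. Then*
$$\Pr\big(\pi(\sigma)>e^{-cn^{2/3}}\big)\le\varepsilon.$$

**Proof.** It suffices to find an event $\Omega$ of probability $1-O(\varepsilon)$ such that, for every sign vector $s$,
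$$\Pr(\sigma=s,\ \Omega\mid a_1,\dots,a_n)\le e^{-2cn^{2/3}}.\tag{14}$$
This is because at most $e^{cn^{2/3}}$ sign vectors exceed the stated threshold.

Put $d=\lceil\theta n\rceil$, where $\theta<1/3$ is a small constant. Condition on $a_{d+1},\dots,a_n$ and project onto their orthogonal complement. This preserves the first $d$ coordinates of $u$. By Lemma 1(b), the projected mean has norm at most $c_0$ with probability at least $1-\varepsilon$.

We may therefore work in $\mathbb R^d$ with $|\mu|\le c_0$. Taking $c_0$ small, (F1) shows that all one- and two-dimensional marginal densities are uniformly bounded, and uniformly Lipschitz near zero. Let $e_1,\dots,e_d$ be the dual basis, and put $E_S=\operatorname{span}(e_j:j\in S)$. Identity (4) holds with $a_j$ in place of $\xi_j$. Set
$$h=d^{-1/3},\qquad X(z)=\frac1{dh}\,\#\{j:|e_j\cdot z|\le h\}.$$

*First, $X(a_0)\ge\kappa$ with probability $1-O(\varepsilon)$, for some $\kappa>0$.* Introduce a fresh independent row, denoted by $a_{d+1}$. Write
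$$\sum_{i=1}^{d+1}\alpha_ia_i=0,\qquad a_0=\sum_{i=1}^{d+1}t_i\alpha_ia_i.$$
Normalize so that the $|\alpha_i|$ have median one and the $t_i$ have median zero. Choose the overall sign of $\alpha$ at random. The pairs $(\alpha_i,t_i)$ are exchangeable, and
$$e_j\cdot a_{d+1}=-\alpha_j/\alpha_{d+1},\qquad e_j\cdot a_0=\alpha_j(t_j-t_{d+1}).$$

Each left side is a ratio of two projections onto the unit normal to the other $d-1$ basis rows. These projections have unit second moment and bounded density. Thus the left sides and their reciprocals are bounded in probability, uniformly in $d$ and in the distribution. By exchangeability and the choice of medians, the same holds for $\alpha_{d+1}$, $1/\alpha_{d+1}$ and $t_{d+1}$. Choose $A$ so that $|\alpha_{d+1}|,|t_{d+1}|\le A$ with probability at least $1-\varepsilon$.

Divide $[-A,A]$ into at most $3A^2/h$ intervals of length at most $h/A$. Assign each index with $|\alpha_i|,|t_i|\le A$ to the interval containing $t_i$. The intervals receiving at most $\kappa dh+1$ indices together receive at most $\varepsilon d$, if $\kappa$ is small. By exchangeability, index $d+1$ belongs to a fuller interval with probability $1-O(\varepsilon)$. Every other index $j$ in that interval has $|e_j\cdot a_0|\le h$. This proves the first claim.

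*Second, the count is stable under perturbation.* Put $l=\lfloor\kappa dh/4\rfloor$ and $g'=\Pi_{E_{[l]}}g$. Define
$$D_j=\mathbf 1\{|e_j\cdot a_0|\le h\}-\mathbf 1\{|e_j\cdot(a_0+\eta g')|\le h\}.$$
Since $\mathbb E|e_j|^{-2}=1$, we have $\mathbb ED_j^2\le Ch$.

For $i\ne j$, let $p_i,p_j$ be the projections of $a_i,a_j$ onto $E_{\{i,j\}}$. Let $f$ be the marginal density of $a_0$ on this plane. Given the basis, $(e_i\cdot a_0,e_j\cdot a_0)$ has density $|\det(p_i,p_j)|\,f(sp_i+tp_j)$. The conditional expectation of $D_iD_j$ is an alternating sum of its integrals over four squares of side $2h$. Therefore
$$\frac{|\mathbb ED_iD_j|}{h^2}\le C\,\mathbb E\Big[|\det(p_i,p_j)|\,
\min\big\{1,(h+\eta|e_i\cdot g'|+\eta|e_j\cdot g'|)(|p_i|+|p_j|)\big\}\Big].$$
The determinant has second moment two. The minimum tends to zero in probability, uniformly in the distribution, as $h,\eta\to0$.

It follows that $\mathbb E(X(a_0)-X(a_0+\eta g'))^2$ is as small as we please for small $\eta$ and large $d$. Fix $\eta$ accordingly. With probability $1-O(\varepsilon)$, there is a set $J$ of $l$ indices outside $[l]$ such that
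$$|e_j\cdot(a_0+\eta g')|\le h,\qquad j\in J.$$
Choose $J$ as a function of the basis, $a_0$ and $g'$.

*Third, the remaining noise randomizes these signs.* By (4) and Lemma 1(a), with probability tending to one,
$$\operatorname{dist}(e_j,E_{[l]})\le C/\sqrt l\quad\text{for all }j.$$
For a fixed set $S$ of size $2l$, the rows in $S$ are independent of $E_S$. The probability that at least $l/2$ of them have $|\Pi_{E_S}a_j|>C\sqrt l$ is at most $4^le^{-l^{3/2}/2}$. This survives a union bound over all $S$. Taking $S=[l]\cup J$, we obtain $J'\subset J$, with $|J'|\ge l/2$, such that
$$\operatorname{dist}(e_j,E_{S\setminus j})\ge c/\sqrt l,\qquad j\in J'.$$

Condition on the basis, $a_0$ and $g'$. Reveal the Gaussian variables $e_j\cdot u$, $j\in J'$, in order. Each has conditional standard deviation at least $c\eta/\sqrt l$. Its conditional mean has second moment at most $C/l$.

For large $A'$, with probability at least $1-\varepsilon$, at least half of these conditional means are at most $A'/\sqrt l$ in absolute value. At every such step, either prescribed sign has conditional probability at most $1-c$. Let $\Omega$ be the intersection of all the preceding good events. The probability in (14) is then at most $(1-c)^{l/4}$, as required. ∎

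**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $n_0$ such that, if $n\ge n_0$, $m\ge2n$ and assumptions (a), (b) hold, then*
$$\Pr\big(f_0(P)\ge e^{ck}\big)\ge1-\varepsilon.$$

**Proof.** We distinguish two cases, using a large constant $\delta_0=\delta_0(\varepsilon)$.

Suppose first that $\delta>\delta_0$, and put $j=\lfloor\varepsilon\delta/10\rfloor$. Take an independent uniformly random subspace of codimension $j$ in $\mathbb R^{n+1}$, in the normalized coordinates. It determines a generic flat of dimension $n-j$ in the original affine space. This flat meets exactly $N(m,n-j)$ regions. By Lemma 2, it meets $P$ with probability $\Pr(\ell\ge j)\ge1-\varepsilon$.

Gordon's theorem [9] says that such a subspace meets a spherical set of width at most $\sqrt j/2$ with probability at most $C'e^{-c'j}$, with absolute constants. Hence, with probability $1-O(\varepsilon)$, the unit vectors in the cone generated by $P$ have width greater than $\sqrt j/2$.

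The closure of this cone has at most $(n+1)f_0(P)$ generators, counting vertices and unbounded edges. By (6), with probability $1-O(\varepsilon)$ they can be written $v+x$, with a common unit vector $v$, $x\perp v$ and $|x|\le\rho$. Thus
$$\sqrt j/2\le1+\rho\sqrt{2\log\big(1+(n+1)f_0(P)\big)}.$$
Since $\rho=Ck/m$ and $\delta m^2/k^2\ge k$, we obtain $\log f_0(P)\ge ck$.

Now suppose $\delta\le\delta_0$. It suffices to prove $\log f_0(P)\ge cn^{2/3}$. Normalize the normals $a_i$ by a linear change of coordinates, and choose an independent objective $u$ as in Lemma 4. At each vertex of the arrangement, the sign vector of $u$ selects the unique region for which that vertex minimizes $u$.

Put $\beta_n=e^{-cn^{2/3}}$, with $c$ from Lemma 4. Call a vertex of a region *heavy* if, given the rows, it is optimal with probability greater than $\beta_n$. The expected number of regions whose optimum is heavy is at most $\varepsilon\binom mn$. A region with at most $t$ vertices has a non-heavy optimum with probability at most $t\beta_n$.

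The regions on which $u$ is unbounded below correspond bijectively to the regions cut out in $\{u\cdot x=-1\}$ by the hyperplanes $a_i\cdot x=0$. Given $u$, this arrangement again satisfies assumption (a), in dimension $n-1$. Each vertex of the new region gives the direction of an unbounded edge of the old one. The new region therefore has at most $nt$ vertices if the old one has at most $t$.

Repeat this argument $j$ times. Lemma 2 allows a constant $j=j(\varepsilon)$ with $N(m,n-j)\le\varepsilon N(m,n)$. Dividing the resulting count by $N(m,n)$ gives
$$\Pr(f_0(P)\le t)\le2\varepsilon+j\,n^j\,t\,\beta_{n-j}.$$
Take $t=\beta_n^{-1/2}$. The last term tends to zero. ∎

The restriction on $m$ reflects a real transition. The following consequence of the mean formulas is a form of the known neighborliness threshold [7, 12]. We include it for comparison.

**Theorem 3.** *Fix any $m>n$ hyperplanes in general position, and select $P$ uniformly from their regions. For every integer $0<t<2n-m$,*
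$$\Pr\Big(f_0(P)\ge\tfrac12(m/n)^{2n-m-t}\Big)\ge1-2e^{-t^2/(2m)}.$$

**Proof.** Put $j=2n-m-t$. Counting incidences and applying Hoeffding's inequality gives
$$\frac{\mathbb Ef_{n-j}(P)}{\binom mj}=\frac{2^jN(m-j,n-j)}{N(m,n)}\ge\frac{N(m-j,n-j)}{2^{m-j}}\ge1-e^{-t^2/(2m)}.$$
Since $f_{n-j}(P)\le\binom mj$, it is at least half this value with the stated probability. Now use $f_0\ge f_{n-j}/\binom nj$. ∎

Table 1 summarizes the orders of magnitude under assumptions (a), (b).

**Table 1. Mean and typical numbers of vertices**

| Number of constraints $m$ | Order of $\log\mathbb Ef_0$ | Order of $\log f_0$ in probability |
|---|---|---|
| $\alpha n$, fixed $1<\alpha<2$ | $n$ | $n$ |
| $2n$ | $n$ | $n^{5/6}$ |
| $2n+n^\beta$, $\tfrac12\le\beta\le1$ | $n$ | $n^{1-\beta/3}$ |
| any $m\ge3n$ | $n$ | $n^{2/3}$ |

## 5. Euclidean random polytopes

The Euclidean random hyperplanes of [19] have a uniform unit normal and an independent distance from the origin that is uniform on $[0,1]$. Their normalized rows can be written
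$$\xi=(\sqrt n\,\theta,\ \sqrt3\,U),$$
where $\theta$ is uniform on the unit sphere and $U$ is independent and uniform on $[-1,1]$. This law has no density on $\mathbb R^{n+1}$, so it does not satisfy assumption (a).

**Theorem 4.** *Theorems 1 and 2 also hold for a uniformly selected region of $m\ge2n$ independent Euclidean random hyperplanes.*

**Proof.** The hyperplanes are in general position with probability one. For $j\le n-2$, a $j$-dimensional marginal of $\theta$ has density proportional to $(1-|x|^2)^{(n-j-2)/2}$ on the unit ball. Thus every marginal of $\xi$ of dimension at most $n-2$ has a log-concave density.

Apart from Lemma 1(d), the proofs use log-concavity only for marginals of dimension at most $n/2$. This includes the bounded number of dimension reductions in Theorem 2.

It remains to verify Lemma 1(d). Every two-dimensional marginal of $\xi$ is isotropic, log-concave and uniformly subgaussian. Let $f$ be its density. By (F1) and log-concavity, $f\ge c\sqrt{f(z)}$ on a disc of fixed radius about $z/2$. The subgaussian tail bound then gives $f(z)\le Ce^{-c|z|^2}$.

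Consequently, $\xi$ remains uniformly subgaussian after conditioning on a slab $|\xi\cdot v|\le\tau$. For $M$ rows in the slab, Talagrand's comparison theorem [25] gives
$$\mathbb E\sup_{x\in T}\Big|\sum\epsilon_i\,\xi_i\cdot x\Big|\le C\sqrt M\,w(T).$$
This replaces the use of (F3). ∎

## 6. Conclusions

For $m\ge2n$ independent constraints with a common log-concave or Euclidean distribution, the typical number of vertices is $\exp\Theta(k)$, with $k$ given by (1). Any two vertices share all but $O(k)=o(n)$ of their binding constraints. The exponentially large mean therefore comes from a vanishing fraction of the regions.

The upper bound has two computational consequences. Given a starting vertex, reverse search [1] enumerates all vertices in $e^{O(k)}\operatorname{poly}(m)$ arithmetic operations with probability at least $1-\varepsilon$. On the same event, every improving pivot rule terminates within $e^{O(k)}$ pivots, for every objective and starting vertex.

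Unlike the mean, the typical number is not distribution-free. The cyclic arrangement has $\binom{m-n}n$ cubical regions [5], which is almost all of its regions when $m/n^2\to\infty$. Small random perturbations preserve this property, so Theorem 1 needs a hypothesis beyond absolute continuity. We do not know whether Theorem 2 holds for every arrangement in general position. We also leave open whether $k^{-1}\log f_0(P)$ has a limiting distribution.
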